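# Learning How Much to Borrow: Uniformly Valid Bayesian Data Fusion under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borrowing from an observational study can sharpen the conclusions of a randomised trial, but it can also import confounding. The *Causal-ICM* model regulates borrowing through a prior correlation $\rho$ between two Gaussian processes, and its theory has so far treated $\rho$ as fixed. We show that one prior on $\rho$, independent of both sample sizes, makes the ordinary posterior both valid and adaptive. For continuous and binary outcomes, the posterior of the average treatment effect satisfies a Bernstein–von Mises theorem uniformly over all observational datasets, under a smoothness condition that involves the trial alone. For continuous outcomes and Matérn kernels, the same posterior learns the conditional effect at the minimax rate for the unknown size and smoothness of the bias, up to the error of the observational fit and an additive $(\log n)^2/n$. No deterministic sequence of correlations has both properties. The proofs rest on an exact finite-sample identity, valid also for count and survival likelihoods, which shows that learning $\rho$ forces the posterior to fit the trial.

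## 1 Introduction

The main obstacle to combining a randomised trial with observational data is that the combined analysis may lose the validity that randomisation provides. Bayesian dynamic borrowing tries to avoid this by letting the agreement between the sources decide how much is shared (Hobbs et al., 2011; Schmidli et al., 2014). Such priors can discard a grossly conflicting source (O'Hagan, 1979), but a moderate bias may go undetected and distort inference. In standard parametric settings, strict error control rules out any gain in power (Kopp-Schneider et al., 2020). Related limits hold for confidence intervals and for validating an observational study (Chen et al., 2021; Fawkes et al., 2025).

With covariates there is more to gain, because the observational study can inform a whole response surface. *Causal-ICM* (Dimitriou et al., 2026a) gives the trial and observational surfaces Gaussian process priors with correlation $\rho$, tuned by cross-validation. Dimitriou et al. (2026b) use $\rho$ as a sensitivity parameter. For fixed $\rho$ and a fixed trial, they show that the posterior mean moves by a stochastically bounded amount as the observational sample grows. Their bound depends on the reproducing kernel Hilbert space (RKHS) norm of the observational regression and gives no coverage guarantee. They leave open the calibration of $\rho$ and the treatment of non-Gaussian outcomes. The information bounds of Asiaee and Pal (2026) and the bias bounds of Qian et al. (2026) also hold the prior scales fixed.

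Validity under arbitrary confounding is available to estimators that build in the randomisation probabilities (Gagnon-Bartsch et al., 2023; Jung and Yang, 2026), and a posterior can be corrected after fitting (Yiu et al., 2025). Adaptive rates are known for frequentist transfer learning (Cai and Pu, 2024) and for scale hyperpriors in a single study (Sniekers and van der Vaart, 2015). It is less clear that one uncorrected posterior can be both valid and adaptive, since adaptive priors can destroy the Bernstein–von Mises property (Rivoirard and Rousseau, 2012). The usual proofs require the prior to be nearly invariant under a small shift (Castillo and Rousseau, 2015; Ray and van der Vaart, 2020). Here the prior for the trial is centred on arbitrary data, and its scale may collapse as $\rho\to1$.

This paper shows that a hierarchical *Causal-ICM* achieves both goals. We prove that: (1) the posterior obeys an exact identity that limits its disagreement with the trial, for general likelihoods and all data; (2) credible intervals for the average treatment effect (ATE) have asymptotically exact coverage and efficient length, uniformly over observational datasets; and (3) the conditional average treatment effect (CATE) is learned at a rate that adapts to the bias. No correlation fixed in advance delivers both (2) and (3). We know of no earlier nonparametric borrowing posterior with guarantee (2).

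Section 2 gives the setting. Section 3 introduces the prior and establishes (1) and (2). Section 4 establishes (3) and the comparison with fixed $\rho$, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Notation, Assumptions, and Identification

The trial data $\mathcal D_{\mathrm e}$ comprise $n$ units with fixed covariates $x_i$ in a compact set $\mathcal X\subset\mathbb R^d$, treatments $A_i\in\{0,1\}$ and outcomes $Y_i$. Put $z_i=(x_i,A_i)$. The observational data $\mathcal D_{\mathrm o}$ are a fixed dataset of any size, and we assume nothing about how they arose. Write $\mathcal D=(\mathcal D_{\mathrm e},\mathcal D_{\mathrm o})$. The symbol $\mathbb E$ denotes expectation over the trial. Fix constants $B,\eta>0$.

**A1** *Randomisation*: the units are independent, $Y_i=Y_i(A_i)$, and $A_i\sim\mathrm{Bernoulli}(q(x_i))$ independently of the potential outcomes, where $\eta\le q\le1-\eta$.

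**A2** *Outcomes*: $Y_i(a)$ follows the exponential family with log-likelihood $y\theta-b(\theta)$ at $\theta=f^*(x_i,a)$, where $|f^*|\le B$. Either $b(\theta)=\theta^2/2$ (Gaussian, with known variance scaled to one) or $b(\theta)=\log(1+e^\theta)$ (binary). Write $\mu=b'$.

**A3** *Kernel*: $k$ is a fixed continuous covariance kernel on $\mathcal X\times\{0,1\}$, with $k(z,z)\le\kappa^2$ and RKHS $\mathcal H$.

**A4** *Target*: the target population is described by a fixed weight $w$ with $n^{-1}\sum_iw(x_i)^2\ge\eta$, and
$$h(x,a)=w(x)\left\{\frac a{q(x)}-\frac{1-a}{1-q(x)}\right\}$$
belongs to $\mathcal H$.

For the trial population ($w=1$) under simple randomisation, A4 only asks that $\mathcal H$ contain the two arm indicators. This holds for Matérn kernels and for any kernel with arm-specific intercepts.

We identify a function on $\mathcal X\times\{0,1\}$ with the vector of its $2n$ values at the points $(x_i,a)$. The Euclidean norm is $\|\cdot\|$, the Gram matrix of $k$ is $K$, and $\theta^*$ is the vector of $f^*$. For $\theta\in\mathbb R^{2n}$ define
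$$\tau_\theta(x_i)=\bar\mu(\theta_{i1})-\bar\mu(\theta_{i0}),\qquad \psi(\theta)=\frac1n\sum_iw(x_i)\tau_\theta(x_i).$$
For binary outcomes $\bar\mu=\mu$. For Gaussian outcomes $\bar\mu$ truncates its argument to $[-B-1,B+1]$, which prevents an enormous observational value from being imputed at a point the trial did not observe. Under A1 the trial identifies the CATE $\tau^*=\tau_{\theta^*}$ and the ATE $\psi^*=\psi(\theta^*)$.

Throughout, $n$ is large enough, and $c,C>0$ denote constants that never depend on $n$ or $\mathcal D_{\mathrm o}$.

## 3 Methodology

### 3.1 Preliminaries: *Causal-ICM*

Under *Causal-ICM*, the latent trial and observational surfaces $f_{\mathrm e}$ and $f_{\mathrm o}$ are each $\mathcal{GP}(0,k)$, with cross-covariance $\rho k$. Let $\theta$ and $G$ be their vectors of values. Then
$$\theta=\rho G+\sqrt v\,W,\qquad v=1-\rho^2,\qquad W\sim\mathcal N(0,K),\tag{1}$$
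with $W$ independent of $f_{\mathrm o}$.

The marginal prior of $f_{\mathrm o}$ does not involve $\rho$. Hence the observational data alone do not update $\rho$, and they enter only through the law $Q$ of $G$ given $\mathcal D_{\mathrm o}$. Let $m$ be the mean of $Q$.

**A5** *Observational analysis*: for some matrix $0\preceq K_{\mathrm o}\preceq K$ and all $u$, we have $\log\int e^{u^\top(G-m)}dQ\le u^\top K_{\mathrm o}u/2$.

This restricts the working likelihood and not the data. It holds with $K_{\mathrm o}=K$ for every dataset analysed with a log-concave likelihood, including Gaussian, logistic, Poisson and Cox likelihoods (Appendix A). In the Gaussian case we take $K_{\mathrm o}$ to be the covariance of $Q$. A point mass, representing an infinite study, satisfies A5 with $K_{\mathrm o}=0$.

### 3.2 A Prior on the Correlation

Give $\rho$ a prior $p$ consisting of an atom $p_0\ge0$ at zero and a density $\pi$ on $(0,1)$. We use two conditions.

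**P1** The density $\pi$ is bounded and nonincreasing.

**P2** We have $p_0>0$, $\pi>0$, and $\pi(1-\epsilon)/\pi(1-2\epsilon)\to0$ as $\epsilon\to0$.

Both hold for
$$p_0=\tfrac12,\qquad \pi(\rho)\propto\exp\{-\log^2(1-\rho)\}.\tag{2}$$

Let $\Pi_\rho$ be the law of (1) when $G\sim Q$, and let $\Pi=\int\Pi_\rho\,p(d\rho)$. Let $\ell(\theta)$ be the trial log-likelihood and $M(\rho)=\int e^\ell d\Pi_\rho$. The posterior averages the fixed-$\rho$ posteriors, which make up the sensitivity curve, with weights proportional to $M(\rho)p(d\rho)$. We write $\langle\cdot\rangle$ for posterior expectation given $\mathcal D$, with subscripts for further conditioning.

### 3.3 An Identity for the Trial Score

Let $U=\nabla\ell$ be the trial score. Under A2,
$$U^\top KU=\sup_{\|g\|_{\mathcal H}\le1}\Big[\sum_ig(z_i)\{Y_i-\mu(\theta(z_i))\}\Big]^2,$$
so $U^\top KU$ measures the worst disagreement between $\theta$ and the trial over smooth weightings. The first result is deterministic and needs none of the sampling assumptions.

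**Theorem 3.1 (Score identity).** *Suppose that $e^\ell$ is positive, twice continuously differentiable, and bounded together with its first two derivatives. Let $Q$ be any law with a finite mean. Put*
$$\chi(\theta)=\theta^\top U-\operatorname{tr}(K\nabla^2\ell),\qquad C_\ell=\sup_\theta\chi(\theta).$$

*(a) For $\rho\in[0,1]$, we have $\langle U^\top KU-\chi\rangle_\rho=-\rho M'(\rho)/M(\rho)$.*

*(b) Under P1, $\langle U^\top KU-\chi\rangle\le1$, and therefore*
$$\langle U^\top KU\rangle\le1+C_\ell.\tag{3}$$
*For the uniform prior, $\langle U^\top KU-\chi\rangle=1-M(1)/\int_0^1M(\rho)\,d\rho$.*

*(c) If $C_\ell<\infty$, then $M(\rho')\ge(\rho'/\rho)^{C_\ell}M(\rho)$ for $0<\rho'\le\rho\le1$.*

*Proof.* See Appendix B.1. ∎

The constant $C_\ell$ does not involve the observational data. Appendix B.1 gives the following values.

| Trial likelihood | Upper bound on $C_\ell$ |
|---|---|
| Gaussian | $n\kappa^2+\sum_iY_i^2/4$ |
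| Logistic | $n(\kappa^2/4+1/e)$ |
| Poisson | $ne^{\kappa^2}+\sum_iY_i\log Y_i$ |
| Cox partial likelihood, $n_{\mathrm{ev}}$ events | $n_{\mathrm{ev}}(\kappa^2+\log n)$ |

Part (a) explains the protection. If the posterior at some $\rho$ disagrees with the trial by more than $C_\ell$, the marginal likelihood must rise as $\rho$ is lowered. The same formula shows that (3) holds at any maximiser of $M$.

### 3.4 Inference for the Average Treatment Effect

Two quantities govern the sampling behaviour of the posterior:
$$\Gamma(v)=\log\det(I+vK),\qquad r_n=-\log\int e^{-\|\theta-\theta^*\|^2/2}\,d\Pi(\theta).$$
The first measures the complexity of the kernel, and we write $\Gamma_n=\Gamma(1)$. The second measures the prior mass near the truth. Also put
$$K_\rho=\rho^2K_{\mathrm o}+vK,\qquad \Gamma_\rho=\log\det(I+K_\rho)\le\Gamma_n.$$
Define the errors $\delta=\mu(\theta)-\mu(\theta^*)$ and $\bar\delta=\bar\mu(\theta)-\mu(\theta^*)$, and let $\|\delta\|_A^2=\sum_i\delta(z_i)^2$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the posterior of $(\rho,\theta)$ from its law given $\mathcal D_{\mathrm o}$.

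**Proposition 3.2 (Contraction).** *Assume A1–A3, A5 and P1. Then*
$$\mathbb E\,\mathrm{KL}+\mathbb E\langle\|\delta\|_A^2+\|\bar\delta\|^2\rangle\le C\{r_n+\mathbb E\langle\Gamma_\rho\rangle+\log n\}.$$
*The bound also holds when the prior on $\rho$ is a point mass.*

*Proof.* See Appendix B.2. ∎

Define
$$\hat\psi=\psi^*+\frac1n\sum_ih(z_i)\{Y_i-\mu(f^*(z_i))\},$$
$$V_n=\frac1n\sum_iw(x_i)^2\left\{\frac{b''(\theta^*_{i1})}{q(x_i)}+\frac{b''(\theta^*_{i0})}{1-q(x_i)}\right\}.$$
Here $\hat\psi$ is the augmented inverse probability weighted estimator that uses the true regressions, and $V_n/n$ is its variance. This is the efficient variance for the trial, conditional on the covariates. Let $d_W$ denote the Wasserstein-1 distance.

**Theorem 3.3 (Uniform Bernstein–von Mises theorem).** *Assume A1–A5, P1 and P2. Let the covariates, $f^*$ and $\mathcal D_{\mathrm o}$ vary arbitrarily with $n$, subject to $r_n+\Gamma_n=o(\sqrt n)$. Then*
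$$\mathbb E\,d_W\Big(\mathrm{Law}\big[\sqrt n\{\psi(\theta)-\hat\psi\}\mid\mathcal D\big],\ \mathcal N(0,V_n)\Big)\to0.\tag{4}$$
*In particular, $\langle\psi\rangle=\hat\psi+o_P(n^{-1/2})$, and the coverage of each equal-tailed credible interval tends to its nominal level.*

*Proof.* See Appendix B.3. ∎

The condition on $r_n$ can be met through either study. Given a function $f_{\mathrm o}^*$, to be read as the true observational surface, put
$$\Delta=f^*_{\mathrm o}-f^*,\qquad \varepsilon_{\mathrm o}^2=\frac1n\int\|G-f_{\mathrm o}^*\|^2dQ.$$
Thus $\Delta$ is the bias, whether it comes from confounding or from differences between the populations, and $\varepsilon_{\mathrm o}$ is the error of the observational fit.

**Corollary 3.4.** *Assume A1–A5, P1 and P2.*

*(a) If $\Gamma_n+\theta^{*\top}(I+K)^{-1}\theta^*=o(\sqrt n)$, the conclusions of Theorem 3.3 hold uniformly over all observational datasets.*

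*(b) Under the prior (2), they also hold with no smoothness of $f^*$, provided that $\|\Delta\|_{\mathcal H}=O(1)$ and $\Gamma_n+n\varepsilon_{\mathrm o}^2=o(\sqrt n)$.*

*Proof.* See Appendix B.4. ∎

The condition in (a) does not mention the observational study. It asks that the usual contraction bound for the trial-only Gaussian process be $o(n^{-1/4})$. For a Matérn kernel of smoothness $\nu>d/2$ on $[0,1]^d$, Lemma B.2 shows that it holds when $f^*$ is bounded in a Hölder class of order above $\nu/2+d/4$. Part (b) shows that good observational data can deliver efficient inference without this condition.

## 4 Results for Matérn Kernels

### 4.1 Adaptation to the Confounding Bias

An analysis that ignored the observational study could also satisfy (4). We now show that the hierarchical posterior borrows at essentially the best possible rate. Assume A1, A2 and the following.

(B1) We have $\mathcal X=[0,1]^d$, and the arms have independent Matérn priors of smoothness $\nu$. In each arm $\mathcal H$ is then the Sobolev space $H^s$ with $s=\nu+d/2$. Put $\beta=d/(2s)$.

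(B2) Every cube in $\mathcal X$ of side $l\ge n^{-1/(2s)}$ contains at least $\eta nl^d$ of the $x_i$.

(B3) Both likelihoods are Gaussian, so that $Q=\mathcal N(m,K_{\mathrm o})$.

For small $\eta$, (B2) holds with probability tending to one when covariates are sampled from a density bounded away from zero. Define the posterior CATE risk
$$R_n=\mathbb E\Big\langle\frac1n\sum_i\{\tau_\theta(x_i)-\tau^*(x_i)\}^2\Big\rangle.$$

**Theorem 4.1 (Adaptive borrowing).** *Use the prior (2). Suppose that in each arm $\|f^*\|_{C^\nu}\le B$ and $\|\Delta\|_{C^\alpha}\le\xi$, where $0<\alpha<s$ and $\xi\ge0$. Then, with $C$ independent of $\xi$,*
$$R_n\le C\min\left\{n^{-\frac{2\nu}{2\nu+d}},\ \ \xi^{\frac{2d}{2\alpha+d}}n^{-\frac{2\alpha}{2\alpha+d}}+\varepsilon_{\mathrm o}^2+\frac{\log^2n}n\right\}.$$
*Conversely, if $n\xi^2\ge1$, every estimator has worst-case risk over this class at least*
$$c\min\left\{n^{-\frac{2\nu}{2\nu+d}},\ \xi^{\frac{2d}{2\alpha+d}}n^{-\frac{2\alpha}{2\alpha+d}}\right\},$$
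*even if it is given $f_{\mathrm o}^*$.*

*Proof.* See Appendix B.5. ∎

The prior uses neither $\alpha$ nor $\xi$. The trial-only rate is retained for every observational dataset, and it improves when the bias is small or smooth. With no bias and a large enough observational study, the rate is nearly parametric. Rates of this kind appear in Cai and Pu (2024). What is new is that the posterior attaining them also satisfies (4).

### 4.2 Comparison with a Fixed Correlation

**Proposition 4.2 (No fixed correlation suffices).** *Assume (B1)–(B3) with $\nu>d/2$, $q=1/2$, $w=1$ and $f^*=0$. Let $Q$ be a point mass at $m$. There is a constant $\xi>0$ such that, for every deterministic sequence $\rho_n$, the fixed-$\rho_n$ posterior has one of the following defects along a subsequence.*

*(a) With $m=0$, its risk satisfies $R_n\ge cn^{\beta/2-1}$.*

*(b) With $m$ equal to $\xi$ on the treated arm and zero on the control arm, $\langle\psi\rangle$ has bias at least $cn^{-1/2}$, and (4) fails.*

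*Proof.* See Appendix B.6. ∎

Under the prior (2), the risk in case (a) is $O(n^{-1}\log^2n)$, and (4) holds in case (b).

## 5 Discussion

Treating $\rho$ as an unknown parameter changes what *Causal-ICM* can guarantee. Any bounded nonincreasing prior density ties the posterior to the trial (Theorem 3.1). A density that vanishes rapidly at $\rho=1$, together with an atom at zero, makes ATE intervals asymptotically exact (Theorem 3.3). For the prior (2), this protection adds only $n^{-1}\log^2n$ to the CATE risk bound (Theorem 4.1). The ATE interval is not asymptotically shorter than an efficient trial-only interval, in line with the impossibility results of Section 1.

The results have limits. First, Theorem 3.3 assumes a correct outcome family, fixed kernel hyperparameters and a rate condition. Theorem 3.1 needs none of these, but it controls the fit to the trial rather than coverage. Second, the adaptive rate is proved only for Gaussian outcomes, and for count and survival outcomes we prove only the identity. Third, we do not show that P2 or the logarithmic term is necessary. Finally, we report no numerical study of how quickly the limit in (4) is reached.

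## Appendix A: Standard Tools

**(T1) Variational inequality.** For probability measures $P_1,P_0$,
$$\int\varphi\,dP_1\le\mathrm{KL}(P_1\|P_0)+\log\int e^\varphi dP_0,$$
with equality when $dP_1\propto e^\varphi dP_0$. By Jensen's inequality, if $\mathbb Ee^{\varphi(\theta,\mathcal D)}\le1$ for each $\theta$, then $\mathbb E\langle\varphi\rangle\le\mathbb E\,\mathrm{KL}$. The same holds for functions of $\rho$, with the divergence of the $\rho$-marginals. This way of analysing posteriors follows Zhang (2006).

**(T2) Brascamp–Lieb inequality** (1976). A density proportional to $\exp\{F(\omega)-\|\omega\|^2/2\}$, with $F$ concave, has covariance at most $I$.

To obtain A5, write the values of $f_{\mathrm o}$ at the trial and observational points as a linear image of a standard normal vector $\omega$. With a log-concave likelihood, every exponential tilt of the posterior of $\omega$ has the form in (T2). The Hessian of the log-Laplace transform of $Q$ is therefore at most $K$.

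**(T3) Stein's bound** (Chen et al., 2011, Lemma 2.4, rescaled). For an integrable variable $X$,
$$d_W(\mathrm{Law}\,X,\mathcal N(0,V))\le\sup_g|E\{Vg'(X)-Xg(X)\}|,$$
where $g$ ranges over $C^1$ functions with $|g|\le2$ and $|g'|\le V^{-1/2}$.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

The argument uses the Ornstein–Uhlenbeck generator, in the spirit of the integration by parts of Stein (1981). Part (c) is an elementary analogue of the Harnack inequality of Li and Yau (1986).

Let $L=e^\ell$, and let $E$ denote expectation under (1). Gaussian integration by parts gives $E(W^\top\nabla L)=\sqrt v\,E\operatorname{tr}(K\nabla^2L)$. Differentiating $M(\rho)=EL(\rho G+\sqrt vW)$ therefore yields
$$M'(\rho)=E(G^\top\nabla L)-\rho E\operatorname{tr}(K\nabla^2L),$$
which extends continuously to $[0,1]$. Since $E(\theta^\top\nabla L)=\rho E(G^\top\nabla L)+vE\operatorname{tr}(K\nabla^2L)$,
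$$-\rho M'(\rho)=E\{\operatorname{tr}(K\nabla^2L)-\theta^\top\nabla L\}=E\{L\,(U^\top KU-\chi)\}.$$
This proves (a). It also gives $(\log M)'\le C_\ell/\rho$, which integrates to (c).

For $0<t\le1$, integration by parts gives
$$\frac1t\int_0^t-\rho M'(\rho)\,d\rho=\frac1t\int_0^tM(\rho)\,d\rho-M(t).$$
Taking $t=1$ proves the identity for the uniform prior. A prior satisfying P1 is a mixture of uniform laws on intervals $(0,t)$ and an atom at zero, where $\rho M'$ vanishes. Hence $\int-\rho M'\,dp\le\int M\,dp$, which proves (b). ∎

*Values of $C_\ell$.* In an exponential family, unit $i$ contributes at most $\theta\{Y_i-\mu(\theta)\}+\kappa^2b''(\theta)$ to $\chi$, where $\theta=\theta(z_i)$. Maximising the two terms gives the Gaussian and logistic bounds. For the Poisson bound, use $Y\theta\le Y\log Y+e^\theta$ and $(\kappa^2+1-\theta)e^\theta\le e^{\kappa^2}$.

For the Cox model, concavity gives $\theta^\top U\le\ell(\theta)-\ell(0)\le n_{\mathrm{ev}}\log n$. Each event adds the covariance matrix of a random coordinate vector to $-\nabla^2\ell$, and so adds at most $\kappa^2$ to the trace term.

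### B.2 Proof of Proposition 3.2

Put $\Lambda=\ell(\theta)-\ell(\theta^*)$, $Z_\rho=\int e^\Lambda d\Pi_\rho$ and $Z=\int e^\Lambda d\Pi$. We have
$$\mathrm{KL}=\langle\Lambda\rangle-\log Z,\qquad \mathbb E\log Z\le0,\qquad \mathbb E(-\log Z)\le r_n.\tag{5}$$
The second relation follows from $\mathbb EZ=1$. For the third, apply (T1) to the measure proportional to $e^{-\|\theta-\theta^*\|^2/2}\Pi$, and use $-\mathbb E\Lambda\le\|\theta-\theta^*\|^2/2$. Since $\mathbb E\sup_\theta\Lambda<\infty$, it follows that $\mathbb E\,\mathrm{KL}<\infty$.

Decompose $\mathrm{KL}=\mathrm{KL}_{\mathrm m}+\langle\mathrm{KL}_\rho\rangle$ into the divergence of the $\rho$-marginals and the conditional divergence given $\rho$. Put $C_n=n(2\kappa^2+1)+\sum_iY_i^2$. This bounds $C_\ell$ for both Gram matrices $K$ and $2K$, and $\mathbb EC_n\le Cn$.

**Lemma B.1.** *Let $\tilde Z_\rho$ be defined like $Z_\rho$, with Gram matrix $K$ or $2K$ and with any fixed integrable law in place of $Q$. Under P1,*
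$$\mathbb E\langle\log\tilde Z_\rho\rangle\le\tfrac12\mathbb E\,\mathrm{KL}_{\mathrm m}+C\log n.$$

*Proof.* Let $\bar Z=\frac14\int_0^1\tilde Z_t\,t^{-3/4}dt$. Restricting the integral to $t\le\rho$ and applying Theorem 3.1(c) gives $\bar Z\ge\tilde Z_\rho\rho^{1/4}/(1+4C_n)$. Let $\varphi(\rho)=\frac12\log(1/\rho)$ for $\rho>0$, and $\varphi(0)=0$. Then for every $\rho\in[0,1]$,
$$\log\tilde Z_\rho\le\tfrac12\varphi(\rho)+\log\{(1+4C_n)(\bar Z+\tilde Z_0)\}.$$
By (T1), $\langle\varphi\rangle\le\mathrm{KL}_{\mathrm m}+\log(1+2\sup\pi)$. Since $\mathbb E\bar Z=\mathbb E\tilde Z_0=1$, Jensen's inequality completes the proof. ∎

**Step 1. Locate the conditional mean.** Let $\hat\theta_\rho=\langle\theta\rangle_\rho$. By A5 and (T1),
$$u^\top(\hat\theta_\rho-\rho m)\le\mathrm{KL}_\rho+u^\top K_\rho u/2\quad\text{for all }u.$$
Optimising over $u$ shows that $\hat\theta_\rho=\rho m+(2K_\rho)^{1/2}y$ for some $y$ with $\|y\|^2\le\mathrm{KL}_\rho$.

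**Step 2. Bound the overfit.** We use a device of Kakade and Ng (2004). Let $\Sigma=2K_\rho$ and
$$\tilde Z_\rho=\int e^{\Lambda(\rho m+\Sigma^{1/2}\omega)}\,\mathcal N(d\omega;0,I).$$
Apply (T1) with $P_1=\mathcal N(y,(I+\Sigma)^{-1})$. Because $\nabla^2\ell\succeq-I$, the mean of $\Lambda$ under $P_1$ is at least $\Lambda(\hat\theta_\rho)-\frac12\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}$. The divergence of $P_1$ from $\mathcal N(0,I)$ is
$$\tfrac12\big[\|y\|^2+\log\det(I+\Sigma)-\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\}\big].$$
The traces cancel. Using also the concavity of $\Lambda$,
$$\langle\Lambda\rangle_\rho\le\Lambda(\hat\theta_\rho)\le\log\tilde Z_\rho+\tfrac12\mathrm{KL}_\rho+\Gamma_\rho.$$

The law $\mathcal N(\rho m,2K_\rho)$ has the form (1), with Gram matrix $2K$ and $G\sim\mathcal N(m,2K_{\mathrm o})$. So Lemma B.1 applies. For a point-mass prior, use $\mathbb E\log\tilde Z_\rho\le0$ instead. In either case,
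$$\mathbb E\langle\Lambda\rangle\le\tfrac12\mathbb E\,\mathrm{KL}+\mathbb E\langle\Gamma_\rho\rangle+C\log n.$$
Together with (5), this gives the stated bound on $\mathbb E\,\mathrm{KL}$.

**Step 3. Bound the errors.** Write $A=(A_1,\dots,A_n)$. In both outcome models, the Hellinger affinity satisfies $\mathbb E(e^{\Lambda/2}\mid A)\le e^{-\|\delta\|_A^2/8}$. Also $|\bar\delta|\le\min(|\delta|,2B+1)$, and each arm has probability at least $\eta$. Hence $\mathbb Ee^{-\|\delta\|_A^2/16}\le e^{-c\|\bar\delta\|^2}$.

Thus $\varphi=\Lambda/2+\|\delta\|_A^2/16+c\|\bar\delta\|^2$ satisfies $\mathbb Ee^\varphi\le1$. By (T1) and (5),
$$\mathbb E\langle\|\delta\|_A^2/16+c\|\bar\delta\|^2\rangle\le\tfrac12(\mathbb E\,\mathrm{KL}+r_n).\qquad∎$$

### B.3 Proof of Theorem 3.3

Put $\epsilon_n=r_n+\Gamma_n+\log n=o(\sqrt n)$ and $T(\theta)=h^\top U(\theta)$. Note that $|h|\le\kappa\|h\|_{\mathcal H}$ and $c\le V_n\le C$.

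**Step 1. Reduce to the score.** Let
$$\Xi(\theta)=\sum_i\big[h(z_i)\bar\delta(z_i)-w(x_i)(\bar\delta_{i1}-\bar\delta_{i0})\big].$$
The definitions give
$$n\{\psi(\theta)-\hat\psi\}+T(\theta)=-\Xi(\theta)-\sum_ih(z_i)(\delta-\bar\delta)(z_i).$$
We have $|\delta-\bar\delta|\le\delta^2$, because truncation occurs only when $|\delta|\ge1$. For fixed $\theta$, randomisation makes the terms of $\Xi$ independent and centred. Hoeffding's lemma gives $\mathbb Ee^{|\Xi|}\le2e^{C\|\bar\delta\|^2}$. By (T1) and Proposition 3.2,
$$\mathbb E\big\langle|n(\psi-\hat\psi)+T|\big\rangle\le C\epsilon_n.\tag{6}$$
It remains to show that the posterior law of $T/\sqrt n$ approaches $\mathcal N(0,V_n)$.

**Step 2. Keep $\rho$ away from one.** Fix $\lambda>0$ and let $F=\{\rho>1-\lambda/n\}$. Compare $F$ with the interval $[1-3\lambda/n,1-2\lambda/n]$. Theorem 3.1(c) and P1 give
$$\langle1_F\rangle\le(1-3\lambda/n)^{-C_n}\,\frac{\pi(1-\lambda/n)}{\pi(1-2\lambda/n)}.$$
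The first factor is bounded in probability, and the second tends to zero by P2. Hence $\mathbb E\langle1_F\rangle\to0$. Outside $F$ we have $nv\ge\lambda$.

**Step 3. Show that the conditional mean of the score is small.** Condition on $(\rho,G)$ and write $\theta=\rho G+\sqrt vK^{1/2}\omega$. The posterior density of $\omega$ is proportional to $e^{\ell-\|\omega\|^2/2}$. Put
$$\zeta=\nabla_\omega\ell=\sqrt vK^{1/2}U,\qquad J=-\langle\nabla^2_\omega\ell\rangle_{\rho,G},\qquad \bar U=\langle U\rangle_{\rho,G}.$$
Since $0\le b''\le1$, we have $0\preceq J\preceq vK$.

Integration by parts shows that $\zeta-\omega$ has mean zero, covariance $I+J$, and cross-covariance $-I$ with $\omega$. It follows that $\operatorname{Cov}\zeta=J-I+\operatorname{Cov}\omega$. The Cauchy–Schwarz inequality also gives $\operatorname{Cov}\omega\succeq(I+J)^{-1}$. Therefore
$$\begin{aligned}
v\langle U^\top KU+\operatorname{tr}(K\nabla^2\ell)\rangle_{\rho,G}&=v\bar U^\top K\bar U+\operatorname{tr}(\operatorname{Cov}\omega-I)\\
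&\ge v\bar U^\top K\bar U-\operatorname{tr}\{J(I+J)^{-1}\}\\
&\ge v\bar U^\top K\bar U-\Gamma(v).
\end{aligned}$$
Dividing by $v$, averaging, and applying Theorem 3.1(b) gives
$$\langle\bar U^\top K\bar U\rangle\le1+\langle\theta^\top U\rangle+\langle\Gamma(v)/v\rangle.\tag{7}$$

Concavity gives $(\theta-\theta^*)^\top U\le\Lambda$, so
$$\theta^\top U\le\Lambda+\theta^{*\top}U(\theta^*)+B\sqrt n\|\delta\|_A.$$
The middle term has mean zero. By (5) and Proposition 3.2, $\mathbb E\langle\theta^\top U\rangle\le C(\epsilon_n+\sqrt{n\epsilon_n})=o(n)$.

The ratio $\Gamma(v)/v$ is nonincreasing and at most $\operatorname{tr}K\le2n\kappa^2$. Let $\gamma(\lambda)$ be the supremum of $\Gamma(\lambda/n)/\lambda$ over all $n$ and all designs. Step 2 and (7) give
$$\limsup_n\,n^{-1}\mathbb E\langle\bar U^\top K\bar U\rangle\le\gamma(\lambda).$$

Finally, $\gamma(\lambda)\to0$ as $\lambda\to\infty$. Indeed, by compactness, for each $\epsilon>0$ all the functions $k(z,\cdot)$ lie within $\sqrt\epsilon$ of a subspace of $\mathcal H$ of finite dimension $j_\epsilon$. Projection splits $K$ into positive semidefinite parts, one of rank at most $j_\epsilon$ and one of trace at most $2n\epsilon$. Hence $\Gamma(\lambda/n)\le j_\epsilon\log(1+2\lambda\kappa^2)+2\lambda\epsilon$. We conclude that
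$$\mathbb E\langle\bar U^\top K\bar U\rangle=o(n).\tag{8}$$

**Step 4. Apply Stein's method.** By A4, $h=K^{1/2}u$ for some $u$ with $\|u\|\le\|h\|_{\mathcal H}$. Put $X=T/\sqrt n$ and
$$\mathcal I(\theta)=\frac1n\sum_ih(z_i)^2b''(\theta(z_i)).$$
The derivative of $T$ in the $\omega$-direction $u$ is $-n\sqrt v\,\mathcal I$, and $u^\top\zeta=\sqrt v\,T$. Integration by parts in this direction gives, for $g$ as in (T3),
$$\langle Xg(X)-\mathcal Ig'(X)\rangle_{\rho,G}=(nv)^{-1/2}\langle g(X)\,u^\top\omega\rangle_{\rho,G}.$$
The conditional mean of $\omega$ is $\sqrt vK^{1/2}\bar U$, and its covariance is at most $I$ by (T2). So (T3) bounds the distance between the conditional law of $X$ and $\mathcal N(0,V_n)$ by
$$V_n^{-1/2}\langle|\mathcal I-V_n|\rangle_{\rho,G}+2\|h\|_{\mathcal H}\big\{(nv)^{-1/2}+(\bar U^\top K\bar U/n)^{1/2}\big\}.\tag{9}$$

**Step 5. Combine the bounds.** In both models $|b''(\theta)-b''(\theta^*)|\le|\delta|$. Moreover, $\mathcal I(\theta^*)$ is an average of bounded independent variables and has mean $V_n$. Hence $\mathbb E\langle|\mathcal I-V_n|\rangle\le C\sqrt{\epsilon_n/n}\to0$.

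The distance $d_W$ is convex under mixing, so we may average the conditional distances over $(\rho,G)$. Outside $F$, (8) and (9) bound their contribution by $2\|h\|_{\mathcal H}\lambda^{-1/2}+o(1)$. On $F$, the conditional distance is at most $\langle|X|\rangle_{\rho,G}+\sqrt{V_n}$. By (3), $\mathbb E\langle X^2\rangle\le C$, so this contribution tends to zero by Step 2 and Cauchy–Schwarz. Letting $\lambda\to\infty$ and using (6) proves (4).

Convergence in $d_W$ to these nondegenerate normal laws implies convergence of means and quantiles. Lyapunov's theorem gives $\sqrt{n/V_n}(\hat\psi-\psi^*)\Rightarrow\mathcal N(0,1)$, and the coverage statement follows. ∎

### B.4 Proof of Corollary 3.4

Let
$$\mathcal A_v(g)=g^\top(I+vK)^{-1}g=\min_{u\in\mathcal H}\{\|g-u\|^2+\|u\|^2_{\mathcal H}/v\},$$
and define $r(\rho)$ like $r_n$, with $\Pi_\rho$ in place of $\Pi$. Gaussian integration gives $r(0)=\frac12\{\Gamma_n+\mathcal A_1(\theta^*)\}$. The atom at zero therefore yields, for every observational dataset,
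$$r_n\le\log(1/p_0)+\tfrac12\{\Gamma_n+\mathcal A_1(\theta^*)\}.\tag{10}$$
Theorem 3.3 allows arbitrary sequences of datasets, so (a) follows.

For general $\rho$, integrate over $W$ and apply Jensen's inequality to $G$. Since $\theta^*-\rho G=(1-\rho)\theta^*-\rho\Delta-\rho(G-f_{\mathrm o}^*)$ and $1-\rho\le v$,
$$r(\rho)\le\tfrac12\Gamma(v)+\tfrac32\{v^2\mathcal A_v(\theta^*)+\mathcal A_v(\Delta)+n\varepsilon_{\mathrm o}^2\}.\tag{11}$$
For $1\le\lambda\le n/2$, the prior (2) gives the set $\{\lambda\le nv\le2\lambda\}$ mass at least $e^{-C\log^2n}$. Thus
$$r_n\le C\log^2n+\sup_{\lambda\le nv\le2\lambda}r(\rho).\tag{12}$$
For (b), use $\mathcal A_v(\theta^*)\le2nB^2$ and $\mathcal A_v(\Delta)\le\|\Delta\|_{\mathcal H}^2/v$, and take $\lambda=n^{2/3}$. This gives $r_n\le C(n^{1/3}+\Gamma_n+n\varepsilon_{\mathrm o}^2)=o(\sqrt n)$. ∎

### B.5 Proof of Theorem 4.1

Let $K^A$ be the Gram matrix at $z_1,\dots,z_n$, and let $N(v)$ count the eigenvalues of $vK^A$ that are at least one. The first two estimates below are standard in Gaussian process theory; compare van der Vaart and van Zanten (2011).

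**Lemma B.2.** *Assume (B1).*

*(i) $\Gamma(v)\le C(nv)^\beta$.*

*(ii) $\mathcal A_v(g)\le C\|g\|^2_{C^\alpha}\,n(nv)^{-\alpha/s}$ for $0<\alpha<s$ and $nv\ge1$.*

*(iii) Under A1 and (B2), with probability at least $1-1/n$, we have $N(v)\ge c(nv)^\beta-1$ for all $v\in[0,1]$.*

*Proof.* (i) Piecewise polynomial approximation on $j$ congruent cubes is a linear map of rank $O(j)$, with uniform error $O(j^{1/2-s/d})$ on the unit ball of $H^s$. So the evaluation map $\mathcal H\to\mathbb R^{2n}$ is the sum of a map of rank $O(j)$ and a map of squared Hilbert–Schmidt norm $O(nj^{1-1/\beta})$. The $j$th squared singular value of the second map is $O(nj^{-1/\beta})$. Hence the $j$th eigenvalue of $K$ is at most $Cnj^{-1/\beta}$, and
$$\Gamma(v)\le\int_0^\infty\log(1+Cnvt^{-1/\beta})\,dt\le C(nv)^\beta.$$

(ii) Extend $g$ to a compactly supported Hölder function, and let $u$ be its smooth frequency truncation at level $t\ge1$. Then $\|g-u\|_\infty\le C\|g\|_{C^\alpha}t^{-\alpha}$ and $\|u\|_{H^s}\le C\|g\|_{C^\alpha}t^{s-\alpha}$. Take $t=(nv)^{1/(2s)}$ in the variational formula for $\mathcal A_v$.

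(iii) For each integer $j\le n^{1/(2s)}/2$, divide $\mathcal X$ into $j^d$ cubes. Call the concentric cube of half the side a core. By (B2), each core contains at least $\eta n(2j)^{-d}\ge\eta n^{1-\beta}$ covariates. Chernoff's bound and a union bound show that, with probability at least $1-1/n$, every core contains at least $cnj^{-d}$ treated units.

On the treated arm, place in each cube a rescaled smooth bump $\phi_l$ that equals one on the core. For $g=\sum_la_l\phi_l$,
$$\|g\|_{\mathcal H}^2\le Cj^{2s-d}\sum_la_l^2,\qquad\sum_ig(z_i)^2\ge cnj^{-d}\sum_la_l^2.$$
If $j^{2s}\le c'nv$ for a small constant $c'$, the min–max principle gives $N(v)\ge j^d$. Take the largest such $j$; if there is none, the claim is trivial. ∎

**Step 1. The trial-only bound.** We have $R_n\le2\mathbb E\langle\|\bar\delta\|^2\rangle/n$. Since $1-\nu/s=\beta$, Lemma B.2 and (10) give $r_n+\Gamma_n\le Cn^\beta$. Proposition 3.2 yields $R_n\le Cn^{\beta-1}$, which is the first bound.

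**Step 2. The posterior avoids unnecessary complexity.** Given $A$, the variable $Z_\rho$ is the likelihood ratio of $\mathcal N(\rho m^A,I+K_\rho^A)$ to $\mathcal N(\theta^{*A},I)$, where the superscript restricts to the observed points. Let $\lambda_j$ be the eigenvalues of $K_\rho^A$. The formula for the Gaussian Hellinger affinity and $K^A_\rho\succeq vK^A$ give
$$\mathbb E(Z_\rho^{1/2}\mid A)\le\prod_j\frac{(1+\lambda_j)^{1/4}}{(1+\lambda_j/2)^{1/2}}\le(8/9)^{N(v)/4}.$$
Now $\mathrm{KL}_{\mathrm m}=\langle\log Z_\rho\rangle-\log Z$. Apply (T1) to $\frac12\log Z_\rho+cN(v)$, and use (5), to obtain
$$c\,\mathbb E\langle N(v)\rangle\le\tfrac12(\mathbb E\,\mathrm{KL}_{\mathrm m}+r_n).$$
Lemma B.1, applied to $Z_\rho$ itself, gives $\mathbb E\,\mathrm{KL}_{\mathrm m}\le2r_n+C\log n$. Lemma B.2(iii) then shows that $\mathbb E\langle(nv)^\beta\rangle\le C(r_n+\log n)$; the exceptional event contributes at most $n^{\beta-1}$.

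Since $\Gamma_\rho\le\Gamma(v)+\operatorname{tr}K_{\mathrm o}\le C(nv)^\beta+n\varepsilon_{\mathrm o}^2$, Proposition 3.2 gives
$$nR_n\le C(r_n+n\varepsilon_{\mathrm o}^2+\log n).\tag{13}$$

**Step 3. Bound the prior mass.** Let $\lambda=1+(n\xi^2)^{2s/(2\alpha+d)}$. If $\lambda>n/2$, then $(n\xi^2)^{d/(2\alpha+d)}\ge cn^\beta$, and Step 1 already implies the second bound.

Otherwise, Lemma B.2(ii) gives $v^2\mathcal A_v(\theta^*)\le C(nv)^\beta$. By (11) and (12),
$$\begin{aligned}
r_n&\le C\{\log^2n+\lambda^\beta+n\xi^2\lambda^{-\alpha/s}+n\varepsilon_{\mathrm o}^2\}\\
&\le C\{\log^2n+(n\xi^2)^{d/(2\alpha+d)}+n\varepsilon_{\mathrm o}^2\}.
\end{aligned}$$
Substitution in (13) proves the upper bound.

**Step 4. The lower bound.** This is the usual hypercube construction. Take $f_{\mathrm o}^*=0$ and
$$j=\max\Big(1,\Big\lfloor\tfrac12\min\{n^{1/(2s)},(n\xi^2)^{1/(2\alpha+d)}\}\Big\rfloor\Big).$$
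At least half of the $j^d$ cubes contain at most $2nj^{-d}$ covariates. On these cubes, let the treated surface be $\pm c(j^d/n)^{1/2}\phi_l$, with arbitrary signs. Set $f^*=0$ elsewhere.

For small $c$, every such $f^*=-\Delta$ satisfies both Hölder constraints. Changing one sign changes the law of the trial by a Kullback–Leibler divergence of at most one, and each core contains at least $\eta n(2j)^{-d}$ covariates. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk of at least $cj^d/n$, which is the stated rate. ∎

### B.6 Proof of Proposition 4.2

Write $v=1-\rho_n^2$. One of the following two cases holds along a subsequence.

**Case 1: $v\ge n^{-1/2}$.** Take $m=0$ and condition on $A$. Under the joint law of the outcomes and a posterior draw, the two arms of $\theta$ are independent centred Gaussian vectors. Each coordinate has variance at least its posterior variance, which is at most $\kappa^2$. Truncation therefore leaves a second moment of at least a constant times that posterior variance.

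The posterior variances at the observed points sum to $\operatorname{tr}\{vK^A(I+vK^A)^{-1}\}\ge N(v)/2$. Lemma B.2(iii) gives $R_n\ge cn^{\beta/2-1}$.

**Case 2: $v<n^{-1/2}$.** Take $m$ as in (b), and put $a_n=\min(n,1/v)\ge\sqrt n$. The treated-arm indicator lies in $\mathcal H$, so $r_n\le\Gamma_n+C\xi^2a_n$. Also $\Gamma_n=o(\sqrt n)$, because $\beta<1/2$. Inequality (6) uses only Proposition 3.2, so it applies here:
$$\mathbb E\langle|n(\psi-\hat\psi)+T|\rangle\le C\xi^2a_n+o(\sqrt n).$$

Let $K_1$ be the Gram matrix of the $n_1$ treated units. The Gaussian posterior formula gives
$$\mathbb E(\langle T\rangle\mid A)=-2\rho_n\xi\,\mathbf 1^\top(I+vK_1)^{-1}\mathbf 1\le-\frac{2\rho_n\xi n_1}{1+v\kappa^2n_1}.$$
Hence $\mathbb E\langle T\rangle\le-c\xi a_n$. For a sufficiently small fixed $\xi$,
$$n\,\mathbb E(\langle\psi\rangle-\hat\psi)\ge c\xi a_n-C\xi^2a_n-o(\sqrt n)\ge c'\sqrt n.$$
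Since $\hat\psi$ is unbiased, this is the stated bias. The distance $d_W$ dominates the difference of means, so (4) fails. ∎
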